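\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\B}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\BIBD}{\mathrm{BIBD}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\textbf{\Large Optimal sparse recovery from block designs\\ and shuffled Hadamard matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A pairwise balanced design with comparable block sizes, together with a Hadamard matrix for each point, determines an $n\times N$ compressed sensing matrix. Every such matrix fails on some vector of sparsity $O(\sqrt n)$. The construction does not say which Hadamard row goes to which block, and we ask what this freedom is worth. For any such design and any Hadamard matrices, we prove that assigning the rows in random order, with random signs, gives $\ell_1$-recovery of all vectors of sparsity $cn/\log(N/n)$ whose density at each point is at most $1/\mathrm{polylog}(N)$. This is the order of sparsity achieved by Gaussian matrices, and it is optimal. A logarithmic loss in the density is necessary, and for some orders of the rows the conclusion fails for all signs. For real signals, suitable column phases remove the density condition up to sparsity $n/\mathrm{polylog}(N)$.
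\end{abstract}

\section{Overview}

An $n\times N$ Gaussian matrix allows every vector of sparsity $cn/\log(N/n)$ to be recovered by $\ell_1$-minimisation, and no matrix does better by more than a constant factor \cite{FR}. Bryant and \'O Cath\'ain \cite{BO}, building on the Steiner equiangular tight frames of \cite{FMT}, proposed much sparser matrices made from a block design and Hadamard matrices (Construction \ref{con} below). Rows correspond to blocks, and each point owns as many columns as there are blocks through it. The least such number $r$ has order $\sqrt n$ when the block sizes are comparable, as we assume throughout this overview.

Bryant, Colbourn, Horsley and \'O Cath\'ain \cite{BCHO} showed that the columns of two points are already linearly dependent, so that worst-case recovery stops at sparsity $O(\sqrt n)$. Steiner frames have the same limitation \cite{BFMW}. The vectors responsible are dense at a few points. Let us call a vector, or a set of columns, \emph{$d$-thin} if it has at most $d$ non-zero entries, or columns, at each point. A heuristic argument in \cite[Section 4]{BCHO} predicts recovery of all $(\log r)$-thin vectors of sparsity $r\log r$, which are there called \emph{suitable}.

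The construction allows the rows of each Hadamard matrix to be given to the blocks in any order. The order affects neither the zero pattern of the matrix nor the magnitudes of the inner products of its columns. We ask whether it affects recovery, and how much a good order can achieve. Our answers are as follows.

\begin{enumerate}
\item In Section \ref{mainSec} we order and sign the rows at random. For every design and all Hadamard matrices, with probability at least $1-2/N$, the resulting matrix recovers \emph{every} $(r/\log^{34}N)$-thin vector of sparsity at most $cn/\log(N/n)$ (Theorem \ref{main}). Recovery is by ordinary $\ell_1$-minimisation and is robust to noise. Thus the prediction of \cite{BCHO} holds for almost all orders and signs, with $r\log r$ improved to the Gaussian order and $\log r$ improved to $r^{1-o(1)}$.

\item In Section \ref{upperSec} we show that the order matters. Some orders fail on a $1$-thin suitable vector. Others fail, for every choice of signs, on an $O(\sqrt r)$-thin vector of sparsity $O(n^{3/4})$.

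\item Section \ref{upperSec} also shows that both hypotheses of Theorem \ref{main} have the right form. The bound $cn/\log(N/n)$ is optimal for thin vectors. With Sylvester matrices, every choice of orders and signs fails on some $O(r\log\log r/\log r)$-thin vector of sparsity $O(n/\log^3n)$.

\item In Section \ref{realSec} we show that the square-root barrier need not apply to real signals. After some columns are multiplied by $\iu=\sqrt{-1}$, minimisation over $\R^N$ recovers every real vector of sparsity $cn/\log^{16}N$, thin or not (Theorem \ref{real}).
\end{enumerate}

Both theorems extend to Steiner equiangular tight frames. They are asymptotic, and we have not tried to optimise the exponents $34$ and $16$.

The earlier guarantees beyond sparsity $\sqrt n$ that we know for these matrices concern random signals. For incoherent tight frames, Tropp \cite{Tropp} reaches order $n/\log N$ when the support and the phases of the signal are random. In the same signal model, and for bounded $N/n$, Chen, Zhang, Ji, Dong and Liu \cite{Chen} recently obtained the exact Gaussian phase transition for a class that includes Steiner frames. Those results hold for every order of the rows, so by the second item above they cannot be made uniform over thin vectors. The restricted isometry theorem of Zhang, Gan, Sun and Ling \cite{ZGSL} for randomly signed tight frames is uniform, but here it gives only sparsities below $r$. Thinness is an instance of sparsity in levels, for which uniform guarantees are known for other measurement schemes \cite{LA,Flinth}. Our matrices are random, so they do not bear on the explicit construction problem studied in \cite{KM}.

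\section{Preliminaries}

In this paper a \emph{pairwise balanced design} (PBD) is a set $V$ of $v$ points with a family $\B$ of $n\geq2$ blocks, each of size at least two, such that any two points lie in exactly one block. The extreme block sizes are $K_{\min}$ and $K_{\max}$. If both equal $k$, the design is a $\BIBD(v,k,1)$. The \emph{star} $\B_x$ is the set of blocks through $x$, and a \emph{flag} is a pair $(x,B)$ with $B\in\B_x$. We put
\[ r_x=|\B_x|,\qquad r=\min_x r_x,\qquad N=\sum_x r_x,\qquad L=\log N. \]
A \emph{Hadamard matrix} of order $q$ is a $q\times q$ complex matrix with entries of magnitude $1$ and orthogonal rows. The Fourier and Sylvester matrices are the character tables of the cyclic groups and of the groups $\mathbb{F}_2^j$.

\begin{construction}[\cite{BO}]\label{con}
For each point $x$ of a PBD, take a Hadamard matrix $H_x$ of order $r_x$, and a bijection $\pi_x$ (an \emph{ordering}) from $\B_x$ to the row indices of $H_x$. For each flag take a sign $\varepsilon_{x,B}\in\{\pm1\}$. Let $U_x$ be the unitary matrix $H_x/\sqrt{r_x}$. Write $h\in\C^N$ as $(h_x)_{x\in V}$ with $h_x\in\C^{r_x}$, and define the $n\times N$ matrix $\Phi$ by
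\[ (\Phi h)_B=\sum_{x\in B}\varepsilon_{x,B}\,\hat h_x(B),\qquad\text{where}\quad \hat h_x(B)=(U_xh_x)_{\pi_x(B)}. \]
\end{construction}

Negating rows preserves the Hadamard property, so the signs produce no matrices beyond those of \cite{BO,BCHO}. We call $\Phi$ \emph{shuffled} if all the orderings and signs are chosen independently and uniformly at random.

\begin{remark}\label{params}
We always have $v\geq r$, $N\geq vr\geq r^2$ and $N\geq2n$. Suppose that $K_{\max}\leq\alpha K_{\min}$. Counting pairs of points gives $r_x\leq2\alpha r$ and $r^2/(4\alpha^2)\leq n\leq4\alpha^2r^2$. Also $v\leq n$ by the de Bruijn--Erd\H{o}s theorem, so $L\leq2\log n$. In particular $r^2/\log(2N/r^2)$ and $n/\log(N/n)$ agree up to factors depending only on $\alpha$.
\end{remark}

We say that $\Phi$ \emph{recovers} $m$ if $m$ is the unique minimiser of $\|z\|_1$ subject to $\Phi z=\Phi m$. For a set $S$ of columns, $h_S$ agrees with $h$ on $S$ and is zero elsewhere. For a set $X$ of points, $h_X$ is defined in the same way from the columns of those points. Let
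\[ \sigma_B(h)=\Big(\sum_{x\in B}|\hat h_x(B)|^2\Big)^{1/2}. \]
This depends on the orderings but not on the signs. Since each $U_x$ is unitary,
\begin{equation}\label{basic}
\sum_B\sigma_B(h)^2=\|h\|_2^2\qquad\text{and}\qquad|\langle g,h\rangle|\leq\sum_B\sigma_B(g)\sigma_B(h).
\end{equation}

We write $a\lesssim b$ if $a\leq Cb$ for an absolute constant $C$, and we assume throughout that $N$ is sufficiently large. We use the inequalities of Chernoff, Hoeffding and Khintchine freely. We also use Gaussian concentration: a $\tau$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\tau u$ with probability at most $e^{-u^2/2}$ (see \cite[Chapter 8]{FR}).

\section{Upper bounds on performance}\label{upperSec}

We first show that suitable vectors are not always recovered.

\begin{proposition}\label{euler}
Take a $\BIBD(v,k,1)$ with $k$ and $r$ even, Fourier matrices $H_x$, and all signs equal to $1$. There are orderings for which $\Phi$ fails to recover a $1$-thin vector of sparsity $\lceil v/2\rceil\leq kr$.
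\end{proposition}

\begin{proof}
The point--block incidence graph is connected with even degrees, so it has an Euler tour. Label a flag $1$ if the tour passes from its point to its block, and $-1$ otherwise. The labels sum to zero at each point and at each block. Each $H_x$ has the column $(1,-1,\ldots,1,-1)^\top$, and we choose $\pi_x$ so that this column reproduces the labels at $x$. The corresponding $v$ columns of $\Phi$ sum to zero. Let $h$ be their indicator vector, and let $m$ be the indicator vector of $\lceil v/2\rceil$ of them. Then $\Phi(m-h)=\Phi m$ and $\|m-h\|_1\leq\|m\|_1$.
\end{proof}

The next obstruction is insensitive to signs. It uses subspaces inside dense sets of rows of a Sylvester matrix, as do lower bounds for subsampled Hadamard matrices \cite{BLLMR}.

\begin{proposition}\label{sylvester}
Take a $\BIBD(v,k,1)$ in which $r$ is a large power of $2$, and let each $H_x$ be a Sylvester matrix.
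\begin{itemize}
\item[(i)] There are orderings such that, for all signs, $\Phi$ fails to recover some $22\sqrt r$-thin vector of sparsity at most $2r^{3/2}$.
\item[(ii)] For all orderings and signs, $\Phi$ fails to recover some $(8r\log\log r/\log r)$-thin vector of sparsity at most $3r^2/\log^3r$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\ell$ be a power of $2$ and let $y\leq r$ be a positive integer with $y(\ell+1)<v/7$. Form a set $Y$ from $y$ independent uniform points. For a flag $(x,B)$, the set $B\setminus\{x\}$ meets $Y$ with probability at least $1-e^{-y/(2r)}\geq y/(4r)$, because $v\leq2r(k-1)$. For fixed $x$, the number of such blocks is at most $y$ and has mean at least $y/4$. It is therefore at least $y/8$ with probability at least $1/7$. So we can fix $Y$, and a set $X$ of $\ell y+1$ points outside $Y$, such that each $x\in X$ lies on at least $y/8$ blocks meeting $Y$. Let $E_x$ be the image of these blocks under $\pi_x$.

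Suppose that for each $x\in X$ the set $E_x$ contains an affine subspace $A_x$ with $\ell$ elements. Put $m_x=\pm U_x^*1_{A_x}$ for $x\in X$ and $m_x=0$ otherwise. Each non-zero $m_x$ has exactly $r/\ell$ non-zero entries, all of magnitude $\ell/\sqrt r$. Thus $m$ is $(r/\ell)$-thin, its sparsity is at most $2yr$, and $\|m\|_1=|X|\sqrt r$. By averaging, we can choose the $\pm$ signs so that $\|\Phi m\|_2^2\leq\ell|X|$.

Every block in the support of $\Phi m$ meets $Y$. Allocate each such block to one of its points in $Y$. As the $U_x$ are unitary, this yields a vector $m'$ supported at the points of $Y$ with $\Phi m'=\Phi m$ and $\|m'\|_2=\|\Phi m\|_2$. Then
\[ \|m'\|_1\leq\sqrt{yr}\,\sqrt{\ell|X|}<|X|\sqrt r=\|m\|_1, \]
so $m$ is not recovered.

For (i), take $\sqrt r/22<\ell\leq\sqrt r/11$ and $y=8\ell$. Then $|E_x|\geq\ell$, and we choose $\pi_x$ so that $E_x$ contains a subspace of size $\ell$.

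For (ii), take $y=\lceil r/\log^3r\rceil$, and let $\ell=2^j$ be the largest power of $2$ not exceeding $\log r/(4\log\log r)$. Each $E_x$ has density at least $\beta=1/(8\log^3r)$. Let $a_0,\ldots,a_j$ be independent uniform row indices. By $j$ applications of the Cauchy--Schwarz inequality, $a_0+\mathrm{span}(a_1,\ldots,a_j)$ lies in $E_x$ with probability at least $\beta^\ell\geq r^{-3/4-o(1)}$. The vectors $a_1,\ldots,a_j$ are dependent with probability less than $\ell/r$. Hence $A_x$ exists for every ordering.
\end{proof}

Finally, the volume argument of \cite{FPRU} survives the restriction to thin vectors.

\begin{proposition}\label{volume}
Take a PBD with $K_{\max}\leq\alpha K_{\min}$ and $N/n\geq L^{35}$, where $n$ is large in terms of $\alpha$. No complex $n\times N$ matrix $A$ recovers all $(r/L^{34})$-thin vectors of sparsity at most $22n/\log(N/n)$.
\end{proposition}

\begin{proof}
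Let $u=\lceil10n/\log(N/n)\rceil\leq n$ and $q=\lfloor N/n\rfloor$. List the columns point by point, and take $u$ disjoint runs of $q$ consecutive columns. There are $q^u$ vectors that have a single $1$ in each run and are zero elsewhere. Greedily choose at least $q^u/(2^uq^{u/2})=(q/4)^{u/2}$ of them, any two of which differ in more than $u/2$ runs. The difference of two chosen vectors has sparsity at most $2u$ and $\ell_1$-norm greater than $u$. It has at most $2(r_x/q+2)\leq r/L^{34}$ non-zero entries at $x$.

If $A$ recovers these differences, their norms are unchanged in the quotient $\ell_1^N/\ker A$, which has real dimension at most $2n$. The chosen vectors then form a $u$-separated subset of a ball of radius $u$ in this quotient, so there are at most $3^{2n}$ of them. This is impossible, because $\frac u2\log(q/4)\geq\frac52n>2n\log3$.
\end{proof}

Some lower bound on $N/n$ is needed here. If $N/n\leq L^{33}$, then every $(r/L^{34})$-thin vector has sparsity at most $n/L$, and Theorem \ref{main} shows that all of them can be recovered.

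\section{Recovery of thin vectors}\label{mainSec}

In this section the PBD and the Hadamard matrices are arbitrary. We assume that $r\geq L^{34}$, since otherwise Theorem \ref{main} is vacuous. We use the parameters
\[ \kappa\in\{L^{-7},L^{-34}\},\qquad\delta=(\kappa L)^{1/2},\qquad\gamma=(\kappa L^6)^{1/4}. \]
For an integer $1\leq s\leq r$, a \emph{$(\kappa,s)$-test vector} is a $\kappa r$-thin vector $g$ with $\|g\|_2\leq1$ and $\|g_x\|_2^2\leq1/s$ for all $x$. Thinness gives
\begin{equation}\label{thin}
\|g_x\|_1^2\leq\kappa r\|g_x\|_2^2\qquad\text{and}\qquad|\hat g_x(B)|^2\leq\kappa\|g_x\|_2^2.
\end{equation}

Our plan is to bound $\langle g,h\rangle$ for test vectors $g$ by means of \eqref{basic}. Up to a constant factor, $\sigma_B(h)$ is the mean of $|(\Phi h)_B|$ over the signs. We want to replace this mean by the actual value, for all $g$ and $h$ at once. This is possible when the weights $\sigma_B(g)$ have short descriptions and no star carries too much of their weight. Thinness supplies the first property. The random orderings supply the second, once a few blocks have been discarded.

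\subsection{Short descriptions of level sets}

We begin with Maurey's empirical method, applied one scale at a time as in \cite{Bourgain,HR}. A \emph{symbol} at $x$ is a column of $H_x$ together with a multiplier from $\{0,\pm1,\pm\iu\}$, so there are $5N$ symbols in all. A list of $M\geq1$ symbols at $x$ defines a \emph{tile} of \emph{cost} $M$. This is the set of row indices at which the sum of the multiplied columns has magnitude at least $9\sqrt{ML}$. The empty list defines the empty tile, of cost $0$. Tiles do not depend on the orderings.

\begin{lemma}\label{tile}
Let $g$ be $\kappa r$-thin, let $x\in V$ and let $\mu>0$. There is a tile $T_{x,\mu}$ at $x$, of cost at most $300\kappa L\|g_x\|_2^2/\mu^2$, such that
\[ \{\rho:|(U_xg_x)_\rho|\geq\mu\}\subseteq T_{x,\mu}\subseteq\{\rho:|(U_xg_x)_\rho|\geq\mu/2\}. \]
\end{lemma}

\begin{proof}
If the first set is empty, use the empty tile. Otherwise $\|g_x\|_1^2\geq r_x\mu^2$. Put
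\[ M=\left\lceil\frac{288L\|g_x\|_1^2}{r_x\mu^2}\right\rceil,\qquad\beta=\frac{\mu}{12}\sqrt{\frac{r_xM}{L}}\geq\sqrt2\,\|g_x\|_1. \]
By \eqref{thin}, $M$ satisfies the stated bound. The vector $H_xg_x/\beta$ is a convex combination of multiplied columns. Draw $M$ symbols independently from this distribution. Their sum has mean $12\sqrt{ML}\,U_xg_x/\mu$. By Hoeffding's inequality for the real and imaginary parts, a given coordinate differs from its mean by more than $3\sqrt{ML}$ with probability at most $4N^{-9/4}$. So for some list no coordinate does, and its tile is as required.
\end{proof}

A large value of $\sigma_B(g)$ may be made up of many small entries, and describing all of them would be too expensive. We therefore sample a second time.

\begin{lemma}\label{level}
Fix the orderings and let $\tau>0$. There is a family $\cF_\tau$ of sets of blocks, with $\log|\cF_\tau|\lesssim\kappa L^4/\tau^2$, such that for every $\kappa r$-thin $g$ with $\|g\|_2\leq1$ some $F\in\cF_\tau$ satisfies
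\[ \{B:\sigma_B(g)\geq\tau\}\subseteq F\subseteq\{B:\sigma_B(g)\geq\tau/16\}. \]
\end{lemma}

\begin{proof}
Let $J=\lceil L\rceil$ and $\mu_j=2^{-j}\tau$. With the tiles of Lemma \ref{tile}, define
\[ Q_B=\sum_{x\in B}\sum_{j=0}^J4^{-j}\,1[\pi_x(B)\in T_{x,\mu_j}]. \]
Summing a geometric series gives $Q_B\leq\frac{16}{3}\sigma_B(g)^2/\tau^2$. So $Q_B\leq1/48$ if $\sigma_B(g)<\tau/16$.

We claim that $Q_B\geq1/8$ if $\sigma_B(g)\geq\tau$. This is clear if some $|\hat g_x(B)|\geq\tau$. Otherwise, the entries of magnitude below $\mu_J$ contribute at most $v4^{-J}\tau^2\leq\tau^2/2$ to $\sigma_B(g)^2$, and each remaining entry contributes at least $|\hat g_x(B)|^2/(4\tau^2)$ to $Q_B$. The claim follows.

Retain each pair $(x,j)$ independently with probability $p_j=\min\{1,128L\cdot4^{-j}\}$. Define $Q'_B$ in the same way as $Q_B$, but using only retained pairs, and with $4^{-j}/p_j$ in place of $4^{-j}$. Then $\E Q'_B=Q_B$, and every non-constant term of $Q'_B$ lies in $[0,1/(128L)]$. By Chernoff's inequality, the set $F=\{B:Q'_B\geq1/16\}$ violates the required inclusions at a given block with probability at most $N^{-2}$. The expected total cost of the retained tiles is at most
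\[ \sum_{x,j}128L\cdot4^{-j}\cdot300\kappa L\|g_x\|_2^2\,4^j/\tau^2\lesssim\kappa L^3/\tau^2. \]
By Markov's inequality, some outcome gives a valid $F$ at total cost $O(\kappa L^3/\tau^2)$. This $F$ is determined by a list of that many pairs, each consisting of a symbol and an index $j$. There are fewer than $N^2$ such pairs, and the bound follows.
\end{proof}

\subsection{The effect of the orderings}

The \emph{energy} of a set $\cE$ of blocks, with respect to $g$, is $\sum_{B\in\cE}\sigma_B(g)^2$. Call $\cE$ \emph{$j$-simple} if it is a union of at most $j$ sets, each of which is a star or a single block. Since $v+n<N$, there are at most $N^j$ such sets. We write $e_x=|\cE\cap\B_x|$.

\begin{lemma}\label{erase}
There is an absolute constant $C_0$ such that random orderings have the following property with probability at least $1-1/N$. For all $\kappa$, $s$ and $j$, every $(\kappa,s)$-test vector $g$ and every $j$-simple set $\cE$,
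\begin{equation}\label{energy}
\sum_{B\in\cE}\sigma_B(g)^2\leq C_0\Big(\sum_x\frac{e_x}{r_x}\|g_x\|_2^2+\delta+\frac{\delta^2j}{s}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We may take $j$ to be a positive integer. Fix $\cE$ and a family $(T_x)_{x\in V}$ of tiles of total cost $M\geq1$. The variables $Z_x=|T_x\cap\pi_x(\cE\cap\B_x)|$ are independent and hypergeometric, with means $|T_x|e_x/r_x$. Comparison with sampling with replacement \cite[Theorem 4]{Hoeffding} gives $\E e^{Z_x}\leq\exp(2\E Z_x)$. Hence
\begin{equation}\label{hyper}
\sum_xZ_x\leq2\sum_x\frac{e_x}{r_x}|T_x|+3L(M+j)
\end{equation}
except with probability $N^{-3(M+j)}$. There are at most $(5N)^MN^j$ choices of the tiles and $\cE$. Summing over $M,j\geq1$ shows that \eqref{hyper} holds for all choices with probability at least $1-1/N$. It is trivial when $M=0$.

Now let $\mu$ range over the $O(L)$ powers of $2$ in $[1/(2N),\sqrt{\kappa/s}]$. By \eqref{thin}, each $|\hat g_x(B)|$ that is at least $1/N$ lies in $[\mu,2\mu)$ for one of these $\mu$. The squares of the remaining entries sum to at most $1/N\leq\kappa$. Apply \eqref{hyper} to each family $(T_{x,\mu})_{x\in V}$, whose total cost is at most $300\kappa L/\mu^2$. The energy of $\cE$ is then at most
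\[ \kappa+4\sum_\mu\Big(2\sum_x\frac{e_x}{r_x}\mu^2|T_{x,\mu}|+900\kappa L^2+3Lj\mu^2\Big). \]
Lemma \ref{tile} gives $\sum_\mu\mu^2|T_{x,\mu}|\leq\frac{16}{3}\|g_x\|_2^2$. Also $\sum_\mu\mu^2\leq2\kappa/s$, $\kappa L=\delta^2$ and $\kappa L^3\leq\delta$. This proves \eqref{energy}.
\end{proof}

We call the orderings \emph{good} if they have the property in Lemma \ref{erase}.

\begin{lemma}\label{trim}
Suppose that the orderings are good. Let $g$ be a $(\kappa,s)$-test vector, and let $Y$ be a set of at most $s$ points with $g_Y=0$. There is an $O(s)$-simple set $\cE$, containing every block that meets $Y$, such that
\begin{itemize}
\item[(i)] the energy of $\cE$ is $O(\delta+|Y|/r)$;
\item[(ii)] $\sigma_B(g)^2\leq\delta/s$ for every $B\notin\cE$;
\item[(iii)] $\sum_{B\in\B_x\setminus\cE}\sigma_B(g)^2\leq4C_0/s$ for every point $x$.
\end{itemize}
\end{lemma}

\begin{proof}
We take $\cE=\cE_1\cup\cE_2\cup\cE_3$. The set $\cE_1$ consists of the blocks meeting $Y$. A point outside $Y$ lies on at most $|Y|$ of them, so by \eqref{energy} their energy is $O(\delta+|Y|/r)$.

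The set $\cE_2$ consists of the blocks with $\sigma_B(g)^2>\delta/s$. There are at most $s/\delta$ of these. By \eqref{thin}, each of them satisfies $\sum_{z\in B}\|g_z\|_2^2>\delta/(\kappa s)\geq2/s$. Omitting any one point $x$ leaves a sum of at least $\delta/(2\kappa s)$. The sets $B\setminus\{x\}$ for $B\in\B_x$ are disjoint, so $x$ lies on at most $2\kappa s/\delta\leq2\delta r$ blocks of $\cE_2$. By \eqref{energy}, the energy of $\cE_2$ is at most $4C_0\delta$. This improves the bound on its size to $|\cE_2|\leq4C_0s$.

To form $\cE_3$, start with the empty set. While there is a point $x$ for which $\B_x\setminus\cE_3$ has energy greater than $4C_0/s$, add $\B_x$ to $\cE_3$. After $j$ steps the energy of $\cE_3$ is at least $4C_0j/s$. In the sum over $x$ in \eqref{energy}, the $j$ chosen points contribute at most $j/s$, and the others contribute at most $j/r\leq j/s$. So the energy is at most $C_0(3j/s+\delta)$. It follows that the process stops with $j\leq\delta s$, and with energy at most $4C_0\delta$.
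\end{proof}

\subsection{The effect of the signs}

Fix numbers $\tau_1>\cdots>\tau_I>0$. A \emph{weighting} $w$ gives each flag a weight $w_{x,B}\in\{0,\tau_1,\ldots,\tau_I\}$. Its \emph{$i$th level} is the set of flags of weight $\tau_i$. Let $\Phi_w$ be obtained from $\Phi$ by replacing each $\varepsilon_{x,B}$ with $w_{x,B}\varepsilon_{x,B}$, and put
\[ \Sigma_w(h)=\sum_B\Big(\sum_{x\in B}w_{x,B}^2|\hat h_x(B)|^2\Big)^{1/2}. \]
The next proof begins with symmetrisation and contraction, as in the small-ball method \cite{LM}. Bounding the levels separately would then lose a logarithmic factor in Theorem \ref{main}. We avoid this by exposing them in turn.

\begin{lemma}\label{signs}
Fix the orderings and let $\nu,\lambda>0$. Let $\cW$ be a family of weightings such that $\sum_{B\in\B_x}w_{x,B}^2\leq\nu^2r_x$ for all $w\in\cW$ and $x\in V$. Suppose that, for each $i$, the sequence of the first $i$ levels takes at most $e^{q_i}$ values on $\cW$. Put
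\[ \Gamma=\nu\sqrt N\,e^{-\lambda^2/(4\nu^2)}+\sum_{i=1}^I\tau_i\sqrt{q_i+L},\qquad\Delta(h)=\lambda\|h\|_1+\Gamma\|h\|_2. \]
With probability at least $1-N^{-3}$ over the signs, all $w\in\cW$ and $h\in\C^N$ satisfy
\[ \Sigma_w(h)\lesssim\|\Phi_wh\|_1+\Delta(h)\qquad\text{and}\qquad\|\Phi_wh\|_1\lesssim\Sigma_w(h)+\Delta(h). \]
\end{lemma}

\begin{proof}
All suprema below are over $w\in\cW$ and $\Delta(h)\leq1$. Let
\[ Z=\sup\big|\,\|\re\Phi_wh\|_1-\E\|\re\Phi_wh\|_1\big|. \]
It suffices to show that $\|Z\|_{L^p}\lesssim1$ for $p=3L$. Indeed, Markov's inequality then gives $Z\lesssim1$ except with probability $e^{-p}=N^{-3}$. We apply this to $h$ and $\iu h$, and note that $\E\|\re\Phi_wh\|_1+\E\|\im\Phi_wh\|_1$ is within a constant factor of $\Sigma_w(h)$ by Khintchine's inequality.

The rows of $\Phi_w$ use disjoint sets of signs. Symmetrisation and contraction \cite[Lemma 6.3 and Theorem 4.12]{LT} therefore give
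\[ \|Z\|_{L^p}\leq4\,\Big\|\sup\Big|\sum_B\xi_B\re(\Phi_wh)_B\Big|\Big\|_{L^p}, \]
where the $\xi_B$ are new independent signs. The products $\xi_B\varepsilon_{x,B}$ are independent uniform signs. By Jensen's inequality we may replace them with independent standard real Gaussians $\zeta_{x,B}$, at the cost of a factor $\sqrt{\pi/2}$. Identify $\C^N$ with $\R^{2N}$, and define $z(w)\in\R^{2N}$ by
\[ \langle z(w),h\rangle_{\R}=\re\sum_{(x,B)}\zeta_{x,B}w_{x,B}\hat h_x(B). \]
Thus $z(w)_x$ is the image under $U_x^*$ of the vector with entry $\zeta_{x,B}w_{x,B}$ in position $\pi_x(B)$. Each real coordinate of $z(w)$ is a centred Gaussian of variance at most $\nu^2$. Let $f(z)$ be the Euclidean distance from $z$ to the cube $[-\lambda,\lambda]^{2N}$. Then $|\langle z,h\rangle_{\R}|\leq\sqrt2\lambda\|h\|_1+f(z)\|h\|_2$. So it remains to prove that
\begin{equation}\label{gauss}
\big\|\max_{w\in\cW}f(z(w))\big\|_{L^p}\lesssim\Gamma.
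\end{equation}

Fix $w$. Let $z^{(i)}$ be the contribution to $z(w)$ of its first $i$ levels, so that $z^{(0)}=0$. Let $\eta^{(i)}$ be an independent centred Gaussian vector with independent coordinates, whose variances are chosen so that every coordinate of $z^{(i)}+\eta^{(i)}$ has variance exactly $\nu^2$. Define
\[ P_i=\big(\E_\eta f(z^{(i)}+\eta^{(i)})^2\big)^{1/2}. \]
This depends on $w$ only through its first $i$ levels. Since $f$ is convex, $f(z(w))\leq P_I$. A standard Gaussian $G$ satisfies $\E(|G|-a)_+^2\leq e^{-a^2/2}$ for $a\geq0$, and so $P_0\leq\nu\sqrt{2N}\,e^{-\lambda^2/(4\nu^2)}$.

Condition on the $\zeta_{x,B}$ in the first $i-1$ levels. Each coordinate of $z^{(i)}+\eta^{(i)}$ then has the same distribution as the corresponding coordinate of $z^{(i-1)}+\eta^{(i-1)}$. Because $f(z)^2=\sum_j(|z_j|-\lambda)_+^2$ is a sum over coordinates, the conditional mean of $P_i^2$ is $P_{i-1}^2$. Hence the conditional mean of $P_i$ is at most $P_{i-1}$. Moreover, $P_i$ is a $\tau_i$-Lipschitz function of the $\zeta_{x,B}$ in the $i$th level. Gaussian concentration gives
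\[ \mathbb{P}(P_i-P_{i-1}>\tau_iu)\leq e^{-u^2/2}\qquad(u\geq0). \]
As $w$ varies, there are at most $e^{q_i}$ different variables $P_i-P_{i-1}$. A union bound gives $\|\max_w(P_i-P_{i-1})_+\|_{L^p}\lesssim\tau_i\sqrt{q_i+p}$, and summing over $i$ proves \eqref{gauss}.
\end{proof}

\subsection{The recovery guarantee}

We can now carry out the plan described at the start of the section.

\begin{proposition}\label{test}
Fix good orderings. With probability at least $1-N^{-2}$ over the signs, the following holds for both values of $\kappa$ and all $1\leq s\leq r$. If $X$ and $Y$ are disjoint sets of points with $|Y|\leq s$, and $g=g_X$ is a $(\kappa,s)$-test vector, then for all $h\in\C^N$,
\[ |\langle g,h\rangle|\lesssim\|\Phi h\|_2+\sqrt{\frac{\theta}{rs}}\,\|h\|_1+\gamma\|h_{V\setminus Y}\|_2+\sqrt{\frac{|Y|}{r}}\,\|h_X\|_2,\qquad\text{where }\theta=\log\frac{N}{rs\gamma^2}. \]
\end{proposition}

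\begin{proof}
Fix $\kappa$ and $s$, and let $\tau_1>\cdots>\tau_I$ be the powers of $2$ in $[1/(2N),\sqrt{\delta/s}]$. Then $I\lesssim L$. Given $g$ and $Y$, take $\cE$ from Lemma \ref{trim} and $F_i\in\cF_{\tau_i}$ from Lemma \ref{level}. Let $w_B$ be the largest $\tau_i$ for which $B\in F_i\setminus\cE$, or $0$ if there is none. By Lemmas \ref{level} and \ref{trim}(ii),
\begin{equation}\label{weights}
w_B\leq16\sigma_B(g)\quad\text{for all }B,\qquad\sigma_B(g)\leq2w_B+1/N\quad\text{for }B\notin\cE.
\end{equation}

Let $\cW$ consist of all the weightings $w_{x,B}=w_B$ that arise in this way. This family does not depend on the signs. By Lemma \ref{trim}(iii) and \eqref{weights}, we may take $\nu^2=1024C_0/(rs)$ in Lemma \ref{signs}. The first $i$ levels are determined by $\cE,F_1,\ldots,F_i$, so we may take $q_i\lesssim sL+\kappa L^4/\tau_i^2$. With $\lambda=\nu\sqrt{2\theta}$ we obtain
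\[ \Gamma\lesssim\gamma+\sqrt{\delta L}+\sqrt\kappa L^3\lesssim\gamma. \]
There are $2r\leq N$ pairs $(\kappa,s)$, so with the stated probability the conclusion of Lemma \ref{signs} holds for all of them.

Let $h'=h_{V\setminus Y}$. Blocks meeting $Y$ have weight zero, so $\|\Phi_wh'\|_1=\sum_Bw_B|(\Phi h)_B|\leq16\|\Phi h\|_2$. Lemma \ref{signs} therefore gives
\[ \sum_Bw_B\sigma_B(h')\lesssim\|\Phi h\|_2+\lambda\|h\|_1+\gamma\|h'\|_2. \]
Now apply \eqref{basic} to $\langle g,h\rangle=\langle g,h_X\rangle$. On $\cE$ we use the Cauchy--Schwarz inequality and Lemma \ref{trim}(i). Outside $\cE$ we use \eqref{weights} and $\sigma_B(h_X)\leq\sigma_B(h')$. This gives
\[ |\langle g,h\rangle|\lesssim\sqrt{\delta+|Y|/r}\,\|h_X\|_2+\sum_Bw_B\sigma_B(h')+\frac{\sqrt n}{N}\|h'\|_2. \]
Both $\sqrt\delta$ and $\sqrt n/N$ are at most $\gamma$, and $\|h_X\|_2\leq\|h'\|_2$. The result follows.
\end{proof}

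Null vectors can be concentrated on two points, so the $\ell_2$-norms in Proposition \ref{test} need care. We control them with a first application of the proposition itself. Given $h$, number the points $1,\ldots,v$ so that $a_x=\|h_x\|_2$ is non-increasing, and put
\[ R_s=\Big(\sum_{x\geq s}a_x^2\Big)^{1/2},\qquad\Lambda=\|\Phi h\|_2+\frac{L^{7/2}}{r}\|h\|_1. \]

\begin{lemma}\label{decay}
If the conclusion of Proposition \ref{test} holds, then for all $h\in\C^N$ and $1\leq s\leq r$,
\[ R_s\lesssim\sqrt{r/s}\;\Lambda\qquad\text{and}\qquad a_s\lesssim\sqrt r\,\Lambda/s. \]
\end{lemma}

\begin{proof}
We may assume that $h\neq0$. Let $s_0=\lfloor c_0r\rfloor$ for a small absolute constant $c_0$, and let $A=\max_{s\leq s_0}\sqrt s\,R_s$. For $s\leq s_0$ and $s'=\lceil s/2\rceil$ we have $A^2\geq s'(s-s'+1)a_s^2$, and so $a_s\leq2A/s$. By monotonicity, $R_s\lesssim A/\sqrt s$ and $a_s\lesssim A/s$ for all $s\leq r$. It remains to show that $A\lesssim\sqrt r\,\Lambda$.

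Let $s$ attain the maximum, so that $a_s\leq2R_s/\sqrt s$. Take $\kappa=L^{-7}$, $Y=\{1,\ldots,s-1\}$ and $X=V\setminus Y$. For $x\in X$, let $u_x$ retain the $\lfloor\kappa r\rfloor$ entries of $h_x$ of largest magnitude, and let $u_Y=0$. Then $g=u/(2R_s)$ is a $(\kappa,s)$-test vector. For $x\in X$, the norm $\|h_x-u_x\|_2$ is at most $a_s$ and at most $\|h_x\|_1/\sqrt{\kappa r}$. Hence
\[ \langle g,h\rangle=\frac{1}{2R_s}\Big(R_s^2-\sum_{x\in X}\|h_x-u_x\|_2^2\Big)\geq\frac{R_s}{2}-\frac{\|h\|_1}{\sqrt{\kappa rs}}. \]
Here $\gamma=L^{-1/4}$ and $\theta\leq2L$, so Proposition \ref{test} gives
\[ R_s\lesssim\|\Phi h\|_2+\frac{L^{7/2}}{\sqrt{rs}}\|h\|_1+(L^{-1/4}+\sqrt{c_0})R_s, \]
with an implied constant independent of $c_0$. For small $c_0$ and large $N$, the last term can be absorbed on the left. Multiplying by $\sqrt s\leq\sqrt r$ completes the proof.
\end{proof}

\begin{theorem}\label{main}
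There are absolute constants $c,C>0$ with the following property. Let $\Phi$ be a shuffled matrix obtained from any PBD with $N$ sufficiently large and from any Hadamard matrices. Put
\[ d=\frac{r}{\log^{34}N},\qquad t=\frac{cr^2}{\log(2N/r^2)}. \]
With probability at least $1-2/N$, the matrix $\Phi$ recovers every $d$-thin vector of sparsity at most $t$.

On the same event, let $m\in\C^N$ be arbitrary, let $\|b-\Phi m\|_2\leq\epsilon$, and let $m^\star$ minimise $\|z\|_1$ subject to $\|b-\Phi z\|_2\leq\epsilon$. Then for every $d$-thin set $S$ of at most $t$ columns,
\[ \|m^\star-m\|_1\leq4\|m-m_S\|_1+C\sqrt t\,\epsilon. \]
If $K_{\max}\leq\alpha K_{\min}$, then $t\geq c_\alpha n/\log(N/n)$, where $c_\alpha>0$ depends only on $\alpha$.
\end{theorem}

\begin{proof}
With probability at least $1-2/N$, the orderings are good and the conclusion of Proposition \ref{test} holds. We show that then every $h\in\C^N$ and every $S$ as in the statement satisfy
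\begin{equation}\label{nsp}
\|h_S\|_1\leq\tfrac14\|h\|_1+O(\sqrt t)\,\|\Phi h\|_2.
\end{equation}
Number the points as above, and take $\kappa=L^{-34}$, so that $\gamma=L^{-7}$. Let $t_0=\max\{|S|,r^2/L^2\}$, which is at most $t$ for large $N$. Let $X=\{r,\ldots,v\}$, and let $S'$ be the part of $S$ at the points of $X$. By Lemma \ref{decay},
\begin{equation}\label{heavy}
\|h_{S\setminus S'}\|_1\leq\sqrt{\kappa r}\sum_{x<r}a_x\lesssim L^{-16}r\Lambda\leq\sqrt t\,\|\Phi h\|_2+L^{-12}\|h\|_1.
\end{equation}

Choose $g$ supported on $S'$, with entries of magnitude $1/\sqrt{t_0}$, such that $\langle g,h\rangle=\|h_{S'}\|_1/\sqrt{t_0}$. Since $d/t_0\leq1/r$, this is a $(\kappa,r)$-test vector. Let $Y=\{1,\ldots,\lfloor\gamma r\rfloor\}$. Lemma \ref{decay} gives $\|h_{V\setminus Y}\|_2\lesssim\Lambda/\sqrt\gamma$ and $\|h_X\|_2\lesssim\Lambda$. So the last two terms in Proposition \ref{test} are $O(\sqrt\gamma\,\Lambda)$, and $\sqrt\gamma\,\Lambda\leq\|\Phi h\|_2+\|h\|_1/r$. Therefore
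\begin{equation}\label{light}
\|h_{S'}\|_1\lesssim\sqrt t\,\|\Phi h\|_2+\frac{\sqrt{t_0\theta}}{r}\|h\|_1,\qquad\text{where }\theta=\log(L^{14}N/r^2).
\end{equation}
If $N/r^2\geq L$, then $\theta\leq15\log(N/r^2)$ and so $t_0\theta\leq15cr^2$. If $N/r^2<L$, then $|S|\leq vd\leq N/L^{34}<r^2/L^2$. In this case $t_0=r^2/L^2$ and $\theta\leq15\log L$, so again $t_0\theta\leq15cr^2$ for large $N$. Taking $c$ small and adding \eqref{heavy} and \eqref{light} proves \eqref{nsp}.

The rest is the usual null space argument. Let $h=m^\star-m$. Then $\|\Phi h\|_2\leq2\epsilon$, and $\|m^\star\|_1\leq\|m\|_1$ implies that $\|h\|_1\leq2\|h_S\|_1+2\|m-m_S\|_1$. Substituting \eqref{nsp} gives the error bound. Exact recovery is the case $m=m_S$ and $\epsilon=0$. The final assertion follows from Remark \ref{params}.
\end{proof}

\section{Real signal vectors}\label{realSec}

A null vector on two points must have $U_xh_x$ supported on a single row at each of them. When $H_x$ is complex, this may be impossible for real $h_x$. We show that suitable column phases rule out all such concentration. In this section $K_{\max}\leq\alpha K_{\min}$, implied constants may depend on $\alpha$, and $n$ is large in terms of $\alpha$. In particular $r\geq L^{34}$, by Remark \ref{params}.

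We need the following case of an inequality of Rudelson and Vershynin \cite{RV} (see also \cite[Lemma 12.36]{FR}). Let $z_1,\ldots,z_q\in\R^{2q}$ be orthonormal, with all entries at most $\beta$ in magnitude. Let $\xi_1,\ldots,\xi_q$ be independent uniform signs, and let $1\leq s\leq q$. Then
\begin{equation}\label{rv}
\E\sup_f\Big|\sum_j\xi_j\langle z_j,f\rangle^2\Big|\lesssim\beta\sqrt s\,\log^2(2q),
\end{equation}
where the supremum is over unit vectors $f\in\R^{2q}$ with at most $s$ non-zero entries.

\begin{lemma}\label{phases}
Let $y=\lfloor c_1r/L^4\rfloor$ for a small absolute constant $c_1$. Some columns of $H_x$ can be multiplied by $\iu$ so that the following holds for every real vector $u$. After any $y$ or fewer entries of $U_xu$ are deleted, the remaining entries have $\ell_1$-norm at least $\frac12\sqrt y\,\|u\|_2$.
\end{lemma}

\begin{proof}
Let $D$ be diagonal, with $j$th entry $1$ if $\xi_j=1$ and $\iu$ if $\xi_j=-1$. Let $f\in\C^{r_x}$ be a unit vector with at most $2y$ non-zero entries, and let $\phi=U_x^*f$. Then
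\[ \|\re D^*\phi\|_2^2=\tfrac12+\tfrac12\sum_j\xi_j\big((\re\phi_j)^2-(\im\phi_j)^2\big). \]
In $\R^{2r_x}$, the numbers $\re\phi_j$ and $\im\phi_j$ are the inner products of $f$ with the columns of $U_x$ and of $\iu U_x$. Apply \eqref{rv} to these two orthonormal systems, with $\beta=r^{-1/2}$ and $s=4y$. For small $c_1$ we find a single $D$ such that $\|\re D^*\phi\|_2^2\leq3/4$ for all such $f$.

For real $u$ we have $\re\langle U_xDu,f\rangle=\langle u,\re D^*\phi\rangle$. So any $2y$ entries of $U_xDu$ carry at most three quarters of $\|u\|_2^2$. Delete at most $y$ entries, and let $b$ be the $\ell_1$-norm of the rest. Deleting also the $y$ largest remaining entries leaves an $\ell_2$-norm that is at most $b/\sqrt y$ and at least $\frac12\|u\|_2$. Thus $H_xD$ is as required.
\end{proof}

We combine this local property with the expansion of the design, in the spirit of the Tanner subspaces of \cite{GLR}.

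\begin{theorem}\label{real}
Take a PBD with $K_{\max}\leq\alpha K_{\min}$ and $n$ large. Take any Hadamard matrices, adjust them as in Lemma \ref{phases}, and let $\Phi$ be the shuffled matrix. With probability at least $1-3/N$,
\[ \|h\|_2\lesssim L^{9/2}\|\Phi h\|_2+\frac{L^8}{\sqrt n}\|h\|_1\qquad\text{for all }h\in\R^N. \]
Consequently, for some $c_\alpha>0$, every real vector $m$ of sparsity at most $c_\alpha n/L^{16}$ is the unique minimiser of $\|z\|_1$ over real $z$ with $\Phi z=\Phi m$.
\end{theorem}

\begin{proof}
Let $1\leq s\leq y$. For a set $X$ of $s$ points, give the flag $(z,B)$ weight $1$ if $z\notin X$ and $B$ meets $X$, and weight $0$ otherwise. Lemma \ref{signs} applies to the family of these weightings with $I=1$, $\tau_1=1$, $q_1=sL$, $\nu^2=s/r$ and $\lambda=2\nu\sqrt L$. This gives $\Gamma\lesssim\sqrt{sL}$. With probability at least $1-3/N$, its conclusion holds for every $s\leq y$, and so does that of Lemma \ref{decay}.

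Let $h$ be real, and number the points as before. Put $X=\{1,\ldots,s\}$, $Y=\{1,\ldots,y\}$ and $h'=h_{V\setminus Y}$. By Lemma \ref{decay}, $\|h'\|_2\lesssim L^2\Lambda$. At most $2\alpha rs$ blocks meet $X$, so $\Sigma_w(h')\lesssim\sqrt{rs}\,\|h'\|_2$. Lemma \ref{signs} gives
\[ \sum_{B\cap X\neq\emptyset}|(\Phi h')_B|\lesssim(\sqrt{rs}+\sqrt{sL})\|h'\|_2+\sqrt{sL/r}\,\|h\|_1\lesssim\sqrt{rs}\,L^2\Lambda. \]
For $x\in X$, all but at most $y-1$ of the blocks through $x$ contain no other point of $Y$. On these blocks $|\hat h_x(B)|\leq|(\Phi h)_B|+|(\Phi h')_B|$, and different points $x$ give different blocks. Summing, and using Lemma \ref{phases}, we obtain
\[ \tfrac12s\sqrt y\,a_s\leq\sum_{B\cap X\neq\emptyset}\big(|(\Phi h)_B|+|(\Phi h')_B|\big)\lesssim\sqrt{rs}\,L^2\Lambda. \]
Thus $a_s\lesssim L^4\Lambda/\sqrt s$ for all $s\leq y$, and $\|h\|_2^2=\sum_{s\leq y}a_s^2+\|h'\|_2^2\lesssim L^9\Lambda^2$. This is the stated inequality.

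If $h\neq0$ is a real null vector and $|S|\leq c_\alpha n/L^{16}$ with $c_\alpha$ small, then $\|h_S\|_1\leq\sqrt{|S|}\,\|h\|_2<\frac12\|h\|_1$. Hence $\|m+h\|_1>\|m\|_1$ for every $m$ supported on $S$.
\end{proof}

\begin{remark}
The Steiner equiangular tight frames of \cite{FMT} are built from a BIBD and Hadamard matrices of order $r+1$, with one row unused at each point. Theorems \ref{main} and \ref{real} hold for their shuffled versions too, in which the unused rows are also random.

To see this, adjoin a block $\{x\}$ at each point to receive the unused row. The proofs use only that two points share at most one block, together with the stated bounds on the parameters, so they apply to the enlarged system. In Lemma \ref{trim}, add all the singleton blocks to $\cE$. By \eqref{thin} this adds at most $\kappa\leq\delta$ to the energy, and it does not increase the number of possible sets $\cE$. In the proof of Theorem \ref{real}, discard $\{x\}$ along with the other $y-1$ or fewer blocks through $x$. The rows of the singleton blocks then appear in none of the estimates, and deleting them leaves a scalar multiple of the frame.
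\end{remark}

Two questions remain. For Sylvester matrices, Proposition \ref{sylvester} and Theorem \ref{main} place the correct exponent of the logarithm in $d$ between $1$ and $34$, and we do not know its value. We also do not know whether Theorem \ref{real} holds at the Gaussian order $n/\log(N/n)$.

\end{document}
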